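# An elementary proof of generic well-posedness for perturbed optimization problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a nonempty closed, relatively boundedly weakly compact subset of a real Banach space $X$, let $J:Z\to\mathbb R$ be lower semicontinuous and bounded below, and let $p\ge1$. We give a short proof of the theorem of Peng, Li and Yao on minimizing $\|x-z\|^p+J(z)$ over $z\in Z$. If $X$ is Kadec with respect to $Z$, then the points $x$ at which all minimizing sequences have convergent subsequences form a dense $G_\delta$-set. If moreover $p>1$ and $X$ is $J$-strictly convex with respect to $Z$, so do the points at which the problem is well-posed. Both conclusions are obtained on the whole of $X$, without any differentiability theorem, variational principle, renorming or factorization. As in the original proof, the Kadec condition is understood to cover weak limits outside $Z$; an example shows that the theorem fails otherwise.

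*Keywords:* Perturbed optimization problem; Weak compactness; Kadec property; Well-posedness; Baire category

## 1. Introduction

Let $Z$ be a nonempty closed set in a real Banach space $X$, let $J:Z\to\mathbb R$ be lower semicontinuous and bounded below, and fix $p\ge1$. To each $x\in X$ corresponds the problem

$$\text{minimize}\quad \|x-z\|^p+J(z)\quad\text{over } z\in Z, \tag{1.1}$$

written $\min_J(x,Z)$. A sequence in $Z$ is *minimizing* if the objective tends to its infimum along it. The problem is *well-posed* if it has exactly one solution and all minimizing sequences converge to that solution. For $J\equiv0$ the solutions are the points of $Z$ nearest to $x$.

Generic existence of nearest points was proved by Stechkin [19] in uniformly convex spaces and by Lau [14] in reflexive Kadec spaces. For (1.1) with $p=1$, the corresponding results are due to Baranger [1] and Cobzaş [6], and Ni [15] weakened the reflexivity assumption. Bidaut [2] treated general $p$ in uniformly convex spaces. The case $p=2$ in reflexive Kadec spaces was studied by Fabian [10] and by Fabian and Revalski [11]. Peng, Li and Yao [16, Theorems 3.1 and 3.2] obtained the result described in the abstract, for $x$ outside the set

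$$Z_0=\{z\in Z:\ z \text{ solves } \min\nolimits_J(z,Z)\}.$$

The proofs known to us under Kadec hypotheses pass through differentiability. The standard scheme is that of Lau, in the form given to it by Borwein and Fitzpatrick [3]; see the account in [4]. One finds a dense set of points where the value function has a Fréchet derivative, subgradient or approximate subgradient, and uses that functional to control minimizing sequences. Such points are supplied by Preiss's theorem [17], or by a smooth renorming together with [5] or [9]. To reach nonreflexive spaces, [16] combines Preiss's theorem with the factorization theorem of Davis, Figiel, Johnson and Pełczyński [7].

The aim of this note is to prove the theorems of [16] without these tools. The point is that a single functional is more than is needed: a maximum of *finitely many* functionals is also weakly continuous, and a suitable finite set can be found by a direct descent argument (Lemma 3.3). Generic compactness of minimizing sequences follows from this lemma and Baire's theorem. Well-posedness is then obtained by moving $x$ slightly towards a farthest solution. The set $Z_0$ does not have to be removed.

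Several ingredients have classical sources. Lemma 3.3 is a substitute for the $\varepsilon$-support theorem of Ekeland and Lebourg [9]. Its proof tests the terms of a series against a functional norming the sum, as in the proof of Simons' inequality [18], and ends with the easy half of Grothendieck's double limit criterion [13]. Lemma 3.2 is the familiar criterion of Furi and Vignoli [12], and moving towards a solution is Stechkin's device [19]. None of these results is assumed below.

## 2. Preliminaries

We write $\mathbf B(x,r)$ for a closed ball in $X$, $\mathbf B^*$ for the closed unit ball of the dual $X^*$, and $\langle\cdot,\cdot\rangle$ for the duality pairing. A set is *relatively boundedly weakly compact* if each of its bounded subsets is relatively weakly compact. The following notions come from [16].

**Definition 2.1.** The space $X$ is called

(i) *Kadec with respect to (w.r.t.) $Z$* if, whenever $\{z_n\}\subseteq Z$ converges weakly to $w\in X$ and $\|x-z_n\|\to\|x-w\|$ for some $x\in X$, one has $\|z_n-w\|\to0$;

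(ii) *$J$-strictly convex w.r.t. $Z$* if two points $z,z'\in Z$ coincide whenever $J(z)=J(z')$ and, for some $x\in X$,
$$\|x-z\|=\|x-z'\|=\tfrac12\|(x-z)+(x-z')\|.$$

A Kadec space satisfies (i) for every $Z$, and a strictly convex space satisfies (ii) for every $Z$ and $J$.

As printed, Definition 2.3(iv) of [16] requires (i) only for $w\in Z$. However, the proof of [16, Lemma 3.4] applies it to a weak limit known only to lie in $X$, so (i) is the hypothesis actually used there. The two versions agree when $Z$ is weakly sequentially closed. In general, both theorems of [16] fail under the printed version, as the next example shows. The space and the set are essentially those of Edelstein [8].

**Example 2.1.** Give $X=\mathbb R\times\ell_2$ the norm $\|(s,y)\|=\max\{|s|,\|y\|_2\}$, and let $\{e_n\}$ be the unit vector basis of $\ell_2$. Put
$$z_n=(2+1/n,\ e_n),\qquad Z=\{z_n:n\ge1\},\qquad J(z_n)=1/n.$$
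Then $Z$ is a bounded, closed and discrete subset of a reflexive space. The function $J$ is continuous and injective, so (ii) holds. The first coordinate shows that a sequence in $Z$ converging weakly to a point *of $Z$* is eventually constant. Thus the printed Kadec condition holds too. But if $x=(s,y)$ and $\|x\|<1/2$, then $x\notin Z$ and
$$\|x-z_n\|^p+J(z_n)=(2+1/n-s)^p+1/n.$$
This sequence is strictly decreasing, so $\min_J(x,Z)$ has no solution.

The only theorems we use are those of Hahn–Banach, Banach–Alaoglu and Baire, and the Eberlein–Šmulian theorem in the following form: every sequence in a relatively weakly compact set has a weakly convergent subsequence. We also use the convexity inequalities

$$p\sigma^{p-1}(\tau-\sigma)\le\tau^p-\sigma^p\le p\tau^{p-1}(\tau-\sigma)\qquad(\sigma,\tau\ge0), \tag{2.1}$$

with the convention $0^0=1$.

## 3. Minimization problems

Throughout this section $Z$, $J$ and $p$ are as in (1.1). For $x\in X$, $z\in Z$ and $\delta>0$, put
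$$F(x,z)=\|x-z\|^p+J(z),\qquad f(x)=\inf_{z\in Z}F(x,z),$$
$$Z(x,\delta)=\{z\in Z:\ F(x,z)<f(x)+\delta\}.$$
Let $P(x)$ be the solution set of $\min_J(x,Z)$. Since $Z$ is closed and $J$ is lower semicontinuous, the limit of a convergent minimizing sequence belongs to $P(x)$. The two sets of interest are
$$A=\{x\in X:\ \text{every minimizing sequence of } \min\nolimits_J(x,Z) \text{ has a convergent subsequence}\},$$
$$W=\{x\in X:\ \min\nolimits_J(x,Z)\text{ is well-posed}\}.$$
Clearly $W\subseteq A$, and $P(x)$ is nonempty and compact for $x\in A$. The first two lemmas are routine.

**Lemma 3.1.** *For each bounded set $S\subseteq X$ there is $C>0$ such that, for $x,y\in S$ and $0<\delta\le1$,*
$$|f(x)-f(y)|\le C\|x-y\|\qquad\text{and}\qquad Z(y,\delta)\subseteq Z\bigl(x,\delta+2C\|x-y\|\bigr).$$

**Proof.** Since $f$ is bounded above on $S$ and $J$ is bounded below, the set $T=\bigcup_{x\in S}Z(x,1)$ is bounded. By (2.1), the functions $F(\cdot,z)$, $z\in T$, have a common Lipschitz constant $C$ on $S$. On $S$ their infimum is $f$, which gives the first assertion. The second follows because $F(\cdot,z)-f$ is $2C$-Lipschitz on $S$ for each $z\in T$. □

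Let $A_k$ be the set of $x$ such that, for some $\delta>0$, the set $Z(x,\delta)$ is covered by finitely many sets of diameter at most $1/k$. Let $W_k$ be the set of $x$ such that $\operatorname{diam}Z(x,\delta)\le1/k$ for some $\delta>0$.

**Lemma 3.2.** *The sets $A_k$ and $W_k$ are open, $A=\bigcap_{k\ge1}A_k$ and $W=\bigcap_{k\ge1}W_k$.*

**Proof.** For $0<\delta\le1$, Lemma 3.1 gives $Z(y,\delta/2)\subseteq Z(x,\delta)$ for all $y$ near $x$. This proves openness.

A minimizing sequence eventually lies in each $Z(x,\delta)$. If $x\in\bigcap A_k$, every such sequence is therefore totally bounded, so $x\in A$. If $x\in\bigcap W_k$, every such sequence is Cauchy and $P(x)$ has at most one point, so $x\in W$.

Conversely, let $x\in A$. Then $\sup_{z\in Z(x,\delta)}\operatorname{dist}(z,P(x))\to0$ as $\delta\to0$, for otherwise some minimizing sequence would stay away from $P(x)$. As $P(x)$ is compact, $x$ lies in every $A_k$. If $x\in W$, then $P(x)$ is a singleton and $x$ lies in every $W_k$. □

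The next lemma takes the place of both the differentiability theorem and the factorization theorem.

**Lemma 3.3.** *Let $K\subseteq X$ be relatively weakly compact, and let $g:X\to\mathbb R$ be $L$-Lipschitz on a nonempty open set $U$. Given $M>L$ and $\varepsilon>0$, there exist $x\in U$, $t\in(0,\varepsilon)$ and a nonempty finite set $\Phi\subseteq M\mathbf B^*$ such that*

$$\frac{g(x)-g(x+t(z-x))}{t}\le\max_{x^*\in\Phi}\langle x^*,z-x\rangle+\varepsilon\qquad\text{for each } z\in K. \tag{3.1}$$

**Proof.** After translating and adding a constant to $g$, we may assume that $g(0)=0$ and $\mathbf B(0,2R)\subseteq U$ for some $R>0$. Choose $D>0$ such that $\|z-x\|\le D$ for $z\in K$ and $\|x\|\le R$. Fix $0<\rho<\min\{(M-L)R,\ \varepsilon MD\}$ and set
$$\psi(x)=\rho-g(x)-M\|x\|,\qquad V=\{x\in U:\ \psi(x)>0\}.$$
On $U$ we have $\psi(x)\le\rho-(M-L)\|x\|$. Hence $0\in V\subseteq\mathbf B(0,R)$, and $\psi\le\rho$ on $V$.

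Suppose the lemma is false. We construct a sequence in $V$ whose step sizes are proportional to $\psi$. Start with $x_0=0$ and $x_0^*=0$. Given $x_n\in V$ and $x_0^*,\dots,x_n^*\in M\mathbf B^*$, put
$$t_n=\frac{\psi(x_n)}{MD}\in(0,\varepsilon).$$
Since (3.1) fails for $x_n$, $t_n$ and $\{x_0^*,\dots,x_n^*\}$, there is $z_n\in K$ such that the point $x_{n+1}=x_n+t_n(z_n-x_n)$ satisfies

$$g(x_n)-g(x_{n+1})>t_n\bigl(\langle x_j^*,z_n-x_n\rangle+\varepsilon\bigr)\qquad\text{for } 0\le j\le n. \tag{3.2}$$

Taking $j=0$ gives

$$g(x_n)-g(x_{n+1})>\varepsilon t_n>0. \tag{3.3}$$

Also $\|x_{n+1}-x_n\|\le Dt_n=\psi(x_n)/M<R$. Therefore $x_{n+1}\in U$ and
$$\psi(x_{n+1})>\psi(x_n)-M\|x_{n+1}-x_n\|\ge0,$$
so $x_{n+1}\in V$. To complete the step, choose $x_{n+1}^*\in M\mathbf B^*$ with $\langle x_{n+1}^*,x_{n+1}\rangle=M\|x_{n+1}\|$.

As $g$ is bounded on $V$, (3.3) yields $\sum t_n<\infty$. Thus $x_n$ converges in norm to some $y\in\mathbf B(0,R)$, and $\psi(y)=\lim MDt_n=0$. Let $y^*\in M\mathbf B^*$ be a weak$^*$ cluster point of $\{x_n^*\}$. Since $\langle x_n^*,y\rangle\to M\|y\|$, we have $\langle y^*,y\rangle=M\|y\|$. Consequently the numbers
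$$\alpha_n=\rho-g(x_n)-\langle y^*,x_n\rangle$$
satisfy $\alpha_n\ge\psi(x_n)>0$ and $\alpha_n\to\psi(y)=0$. The set $N=\{n:\alpha_{n+1}<\alpha_n\}$ is therefore infinite.

For $n\in N$ we have $g(x_n)-g(x_{n+1})<t_n\langle y^*,z_n-x_n\rangle$. Comparison with (3.2) gives
$$\langle y^*-x_j^*,\ z_n-x_n\rangle>\varepsilon\qquad\text{for } n\in N,\ j\le n.$$
Since $K$ is relatively weakly compact, $\{z_n\}_{n\in N}$ has a weak cluster point $w$. Then $\langle y^*-x_j^*,w-y\rangle\ge\varepsilon$ for every $j$. This is impossible, because $y^*$ is a weak$^*$ cluster point of $\{x_j^*\}$. □

**Lemma 3.4.** *Let $Z$ be relatively boundedly weakly compact. Then every $x$ outside a set of the first category in $X$ has the following property: if a minimizing sequence $\{z_n\}$ of $\min_J(x,Z)$ converges weakly to $w\in X$, then $\|x-z_n\|\to\|x-w\|$.*

**Proof.** Consider the triples of positive rationals $a,b,c$ with

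$$a<b\qquad\text{and}\qquad b^{p-1}c<a^p. \tag{3.4}$$

Let $E(a,b,c)$ be the set of $x$ for which some minimizing sequence $\{z_n\}$ of $\min_J(x,Z)$ and some $w\in X$ satisfy

$$a\le\|x-z_n\|\le b\ \text{ for all } n,\qquad z_n\to w\ \text{ weakly},\qquad\|x-w\|\le c. \tag{3.5}$$

Suppose the stated property fails at $x$. By weak lower semicontinuity of the norm, we may pass to a subsequence with $\|x-z_n\|\to r>\|x-w\|$. Choose a rational $c\in(\|x-w\|,r)$, and then rationals $0<a<r<b$ so close to $r$ that (3.4) holds. Then $x\in E(a,b,c)$. So it suffices to show that each set $E=E(a,b,c)$ is nowhere dense.

Assume that $E$ is somewhere dense, and let $\varepsilon\in(0,1)$. Choose an open ball $U$ of diameter less than $\varepsilon$ in which $E\cap U$ is dense, and put $L=p(b+\varepsilon)^{p-1}$. If $x\in E\cap U$, $y\in U$ and $\{z_n\}$ is as in (3.5), then (2.1) gives
$$f(y)-f(x)\le\limsup_n\bigl(\|y-z_n\|^p-\|x-z_n\|^p\bigr)\le L\|y-x\|.$$
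By density and continuity, $f$ is $L$-Lipschitz on $U$.

Apply Lemma 3.3 with
$$g=f,\qquad M=L+\varepsilon,\qquad K=\{z\in Z:\operatorname{dist}(z,U)\le b\},$$
and fix the resulting $t$ and $\Phi$. By Lemma 3.1, both sides of (3.1) are continuous in $x$, uniformly for $z\in K$. Hence (3.1), with its last term replaced by $2\varepsilon$, holds at some $x\in E\cap U$.

Take $\{z_n\}$ and $w$ as in (3.5) for this $x$, and note that $z_n\in K$. By (2.1),
$$\begin{aligned}f\bigl(x+t(z_n-x)\bigr)&\le(1-t)^p\|x-z_n\|^p+J(z_n)\\&\le F(x,z_n)-pt(1-\varepsilon)^{p-1}a^p.\end{aligned}$$
Now put $z=z_n$ in the modified (3.1) and let $n\to\infty$. Since $F(x,z_n)\to f(x)$ and $\Phi$ is finite, we obtain
$$p(1-\varepsilon)^{p-1}a^p\le\max_{x^*\in\Phi}\langle x^*,w-x\rangle+2\varepsilon\le\bigl(p(b+\varepsilon)^{p-1}+\varepsilon\bigr)c+2\varepsilon.$$
Letting $\varepsilon\to0$ in the outer terms gives $a^p\le b^{p-1}c$, contrary to (3.4). □

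We can now prove the two theorems. Observe that $Z_0=\{z\in Z:J(z)\le f(z)\}$ is closed, because $f$ is continuous and $J$ is lower semicontinuous. Hence every dense $G_\delta$-subset of $X$ meets $X\setminus Z_0$ in a dense $G_\delta$-subset of $X\setminus Z_0$.

**Theorem 3.1.** *Assume that $Z$ is relatively boundedly weakly compact and that $X$ is Kadec w.r.t. $Z$ in the sense of Definition 2.1. Then $A$ is a dense $G_\delta$-subset of $X$, and $P(x)\neq\emptyset$ for each $x\in A$. In particular, $A\setminus Z_0$ is a dense $G_\delta$-subset of $X\setminus Z_0$.*

**Proof.** Let $x$ have the property in Lemma 3.4. A minimizing sequence of $\min_J(x,Z)$ is bounded, so it has a subsequence $\{z_n\}$ converging weakly to some $w\in X$. Then $\|x-z_n\|\to\|x-w\|$, and the Kadec condition gives $z_n\to w$ in norm. Thus $x\in A$. By Baire's theorem $A$ is dense, and by Lemma 3.2 it is a $G_\delta$-set. □

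**Theorem 3.2.** *In addition to the hypotheses of Theorem 3.1, assume that $p>1$ and that $X$ is $J$-strictly convex w.r.t. $Z$. Then $W$ is a dense $G_\delta$-subset of $X$. In particular, $W\setminus Z_0$ is a dense $G_\delta$-subset of $X\setminus Z_0$.*

**Proof.** By Lemma 3.2, Theorem 3.1 and Baire's theorem, it is enough to show that $A\subseteq\overline{W_k}$ for each $k$. Let $x\in A$, and let $z_0$ be a point of the compact set $P(x)$ farthest from $x$. Put
$$u=x-z_0,\qquad r=\|u\|,\qquad y_n=x-u/n\quad(n\ge1).$$
We claim that every sequence with $z_n\in Z(y_n,n^{-2})$ converges to $z_0$. This will imply $\operatorname{diam}Z(y_n,n^{-2})\to0$. Then $y_n\in W_k$ for large $n$, and so $x\in\overline{W_k}$.

By Lemma 3.1, such a sequence is minimizing for $\min_J(x,Z)$. Since $x\in A$, we need only show that each subsequential limit $\bar z$ equals $z_0$. We have $\bar z\in P(x)$, so $s:=\|x-\bar z\|\le r$. If $r=0$, then $\bar z=x=z_0$. Assume therefore that $r>0$.

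Subtracting $F(y_n,z_n)<F(y_n,z_0)+n^{-2}$ from $F(x,z_n)\ge F(x,z_0)$ and using (2.1), we get

$$\begin{aligned}\bigl(1-(1-1/n)^p\bigr)r^p-n^{-2}&<\|x-z_n\|^p-\|y_n-z_n\|^p\\&\le p\|x-z_n\|^{p-1}\bigl(\|x-z_n\|-\|y_n-z_n\|\bigr).\end{aligned} \tag{3.6}$$

The identity $(n+1)(x-z_n)=n(y_n-z_n)+(x-z_n+u)$ and the triangle inequality give

$$n\bigl(\|x-z_n\|-\|y_n-z_n\|\bigr)\le\|x-z_n+u\|-\|x-z_n\|. \tag{3.7}$$

Multiply (3.6) by $n/p$, apply (3.7), and pass to the limit along a subsequence converging to $\bar z$. This yields the first inequality in
$$r^p\le s^{p-1}\bigl(\|x-\bar z+u\|-s\bigr)\le s^{p-1}r\le r^p.$$
So equality holds throughout. Since $p>1$, it follows that $s=r$ and $\|(x-\bar z)+(x-z_0)\|=2r$. Both points are solutions, so $J(\bar z)=f(x)-r^p=J(z_0)$. By $J$-strict convexity, $\bar z=z_0$. □

Specializing the hypotheses recovers Corollaries 3.1 and 3.2 of [16], again on the whole space.

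**Corollary 3.1.** *If $X$ is Kadec and $Z$ is relatively boundedly weakly compact, then $A$ is a dense $G_\delta$-subset of $X$. If also $X$ is strictly convex and $p>1$, the same is true of $W$.*

## 4. Concluding remarks

In a reflexive space every set is relatively boundedly weakly compact. Taking $J\equiv0$ and $p=1$ in Corollary 3.1 therefore gives a proof of Lau's theorem [14] that uses no differentiability theory. Lemma 3.4 makes no assumption on the norm; the Kadec condition serves only to turn its conclusion into norm convergence.

The restriction $p>1$ cannot be dropped from Theorem 3.2. For $X=\mathbb R$, $Z=\{0,1\}$, $J(z)=z$ and $p=1$, both points of $Z$ are solutions whenever $x>1$.

Finally, Lemma 3.3 gives no lower bound on the step $t$, so the proof of Lemma 3.4 does not estimate the size of the holes in the exceptional sets. In particular, it does not settle the question raised in [16, Section 4] about $\sigma$-porosity for $p>1$ in uniformly convex spaces.
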